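# Partial inverse optimal value problem on minimum spanning tree under weighted $l_\infty$ norm: an asymptotically tight lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang, Guan and Zhang showed how to modify edge weights, at minimum $l_\infty$ distance, so that a given spanning tree becomes a minimum spanning tree of a given weight. We determine how far this extends when only a forest is given. Under the unit $l_\infty$ norm, their method still yields an optimal solution. Under the weighted $l_\infty$ norm, let $\rho$ be the ratio of the largest to the smallest modification cost. For every fixed rational $\rho>1$, we prove that the problem is NP-hard to approximate within any factor below $(2\rho+3)/5$. We also give a deterministic polynomial time algorithm with ratio $2\rho/5+O(1)$. Hence, unless P = NP, the lower bound is tight up to an additive absolute constant. If the new weights must obey lower and upper bounds, even feasibility is NP-complete.

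**Keywords** Minimum spanning tree · Weighted $l_\infty$ norm · Inverse optimal value problem · Partial inverse problem · Hardness of approximation

## 1 Introduction

Let $G=(V,E,w)$ be a connected undirected network with $n\ge2$ vertices, $m$ edges and weight vector $w$. Write $\mathcal T$ for the set of its spanning trees, and $z(X)=\sum_{e\in X}z_e$ for a vector $z$ and a set $X\subseteq E$. Zhang, Guan and Zhang [18] studied the inverse optimal value problem on minimum spanning tree (**MST**). A tree $T^0\in\mathcal T$ and a number $K$ are given, and $w$ is to be changed so that $T^0$ becomes an MST of weight $K$. They solved this problem in $O(mn)$ time under the unit $l_\infty$ norm, and observed that it is also easy when no tree is prescribed. They proposed the weighted $l_\infty$ norm for further study.

We consider the problem that lies between their two models. Given a forest $F$, a number $K$ and costs $c_e>0$, we look for a weight vector $\bar w$ such that

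1. some MST under $\bar w$ contains $F$;
2. the weight of this tree is $K$;
3. the cost $\max_e c_e|\bar w_e-w_e|$ is minimum.

This partial inverse optimal value problem, denoted by $\mathbf{PIOVMST}_\infty$, has the model

$$
\begin{aligned}
\min_{\bar w,\,T}\ &\max_{e\in E}c_e|\bar w_e-w_e|\\
\text{s.t. }\ &F\subseteq T\in\mathcal T,\quad \bar w(T)=K,\\
&\bar w(T')\ge K,\qquad \forall\,T'\in\mathcal T .
\end{aligned}\tag{1.1}
$$

It arises, for instance, when an operator has committed to some links of a network and must reprice the links so that a cheapest network honours the commitment and meets a budget. We call $\rho=\max_e c_e/\min_e c_e$ the *cost ratio*.

The neighbouring $l_\infty$ problems are all tractable. When $F$ is a spanning tree, Zhang et al. [17] handled lower bounds under the unit norm in $O(mn)$ time, and Jia et al. [12] solved the bounded problem under the weighted norm in $O(m^2\log n)$ time. When the value $K$ is dropped, Lai and Orlin [13] solved the partial inverse problem under the weighted $l_\infty$ norm in strongly polynomial time. Cai et al. [5] treated the partial inverse problem in which weights may only decrease. Bérczi et al. [4] gave polynomial algorithms for several subset-constrained inverse matroid problems under the $l_\infty$ norm.

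Hardness is known in other settings. Examples are partial inverse spanning tree problems under the $l_1$ norm [4, 14], partial inverse versions of many NP-hard problems [10], and the inverse optimal value problem on general linear programs [1]. To our knowledge, the complexity of (1.1) has not been determined before.

We prove three results.

- For $\rho=1$, the method of [18], applied to a lightest tree containing $F$, solves (1.1) exactly. For general $\rho$ it is a $\rho$-approximation (Theorem 3).
- For every fixed rational $\rho>1$, it is NP-hard to approximate (1.1) within any factor below $(2\rho+3)/5$ (Theorem 7). Thus, in terms of the cost ratio, the unit norm is exactly the limit of polynomial solvability unless P = NP.
- A polynomial time algorithm achieves the ratio $2\rho/5+O(1)$ (Theorem 12). The additive constant is large, but it does not depend on $\rho$ or on the network.

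The reduction starts from Label Cover. It uses shifted copies of one instance, in the spirit of the covering idea of Feige and Kilian [8]. The algorithm uses the shifting technique of Hochbaum and Maass [11] and the greedy method of Fisher et al. [9].

The rest of the paper has five sections. Section 2 collects properties of feasible solutions and settles the unit norm. Section 3 proves the lower bound, and Sect. 4 gives the matching algorithm. Section 5 works through an example, and Sect. 6 lists open questions.

## 2 Properties of feasible solutions of the problem $\mathbf{PIOVMST}_\infty$

All data are rational. We scale $c$ so that $\max_e c_e=1$, and put $r_e=1/c_e\in[1,\rho]$. The vectors of cost at most $\lambda$ form the box
$$\mathrm{Box}(\lambda)=\{z:\ |z_e-w_e|\le\lambda r_e\ \text{ for all }e\in E\}.$$
Let $\mathrm{mst}(z)$ be the weight of an MST under $z$. We call $z$ *admissible* if some MST under $z$ contains $F$. So $z$ is feasible if and only if it is admissible and $\mathrm{mst}(z)=K$. The feasible set is a nonempty finite union of polyhedra, so the optimal value $\lambda^*$ is attained.

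For a spanning tree $T$ and $j\notin T$, let $P_j$ be the path in $T$ between the ends of $j$. For $i\in T$, let $\Omega_i=\{j\notin T: i\in P_j\}$. The contraction $G/X$ keeps loops and parallel edges, and a loop counts as a cycle. Let $\mathrm{rk}(X)$ be the size of a largest forest in $X$. Then $\mathrm{rk}(X\mid Y)=\mathrm{rk}(X\cup Y)-\mathrm{rk}(Y)$ is the size of a largest subset of $X$ that is a forest in $G/Y$.

**Lemma 1** *Let $z$ be a weight vector.*

*(a) A spanning tree $T$ is an MST if and only if $z_i\le z_j$ for all $j\notin T$ and $i\in P_j$.*

*(b) A set $X$ lies in some MST if and only if, for every $t$, the edges of $X$ of weight $t$ form a forest in $G/\{e:z_e<t\}$. In that case the edges of $X$ of weight at least $t$ also form a forest in this graph.*

*(c) Suppose $z$ is admissible. Then the MSTs containing $F$ are the unions of $F$ with an MST of $G/F$. Moreover, $z$ remains admissible when edges of $F$ are lowered or edges outside $F$ are raised.*

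*Proof* Part (a) is the usual optimality condition [2].

For (b), let $T\supseteq X$ be an MST. By (a), the edges of $T$ lighter than $t$ span all edges lighter than $t$. Hence the other edges of $T$ form a forest in the contracted graph. Conversely, under the stated condition, Kruskal's algorithm selects all of $X$ if ties are broken in favour of $X$.

The first claim of (c) is immediate. The claim on lowering follows from (a), and the claim on raising follows from (b). □

**Lemma 2** *Let $z^-,z^+\in\mathrm{Box}(\lambda)$ be admissible, with $\mathrm{mst}(z^-)\le K\le\mathrm{mst}(z^+)$. Then a feasible solution in $\mathrm{Box}(\lambda)$ can be computed in polynomial time.*

*Proof* Let $z^\circ$ be the coordinatewise minimum of $z^-$ and $z^+$ on $F$, and their maximum outside $F$. Move from $z^-$ to $z^\circ$ and then to $z^+$, one coordinate at a time. This path stays in the box, and all its points are admissible by Lemma 1(c). On one of its at most $2m$ segments, $\mathrm{mst}$ takes the value $K$. On that segment $\mathrm{mst}$ has the form $\min\{k_1,k_2+z_e\}$ with constants $k_1,k_2$, so the required point is easily found. □

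We now settle the unit norm. Let $T^0$ be the union of $F$ with an MST of $G/F$ under $w$. For $i\in T^0$, put $\underline w_i=\min\{w_j:j\in\Omega_i\cup\{i\}\}$, and let $\delta=\max_{i\in T^0}(w_i-\underline w_i)$.

By Lemma 1(a), changes of size at most $\lambda$ can make $T^0$ an MST if and only if $\lambda\ge\delta/2$. In that case we may set each $j\notin T^0$ to $w_j+\lambda$, and each $i\in T^0$ to any value in $[w_i-\lambda,\underline w_i+\lambda]$. No other value of a tree edge is possible. Hence the unit norm problem for the tree $T^0$ has optimal value
$$
\mu=\max\Big\{\frac\delta2,\ \frac{w(T^0)-K}{n-1},\ \frac{K-\underline w(T^0)}{n-1}\Big\}.\tag{2.1}
$$
This is the solution of [18], where it is stated for $K<w(T^0)$.

> **Algorithm 1.** Compute $T^0$ and $\mu$. Put $\bar w_j=w_j+\mu$ for $j\notin T^0$. For $i\in T^0$, choose values $\bar w_i\in[w_i-\mu,\underline w_i+\mu]$ with sum $K$. Output $\bar w$.

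Without the value $K$, a similar reduction to one fixed basis appears in [4].

**Theorem 3** *Algorithm 1 runs in $O(mn)$ time, and $\mu/\rho\le\lambda^*\le\mu$. Its output is optimal if $\rho=1$, and is a $\rho$-approximation in general.*

*Proof* The paths $P_j$, and hence all the other quantities, can be found in $O(mn)$ time.

Let $z$ be feasible with $\|z-w\|_\infty\le\lambda$, and let $T\supseteq F$ be an MST under $z$. Let $z^+$ equal $z$ on $F$ and $w+\lambda$ elsewhere. By Lemma 1(c), $T^0$ is an MST under $z^+$, and $z^+(T^0)\ge\mathrm{mst}(z)=K$.

Obtain $z^-$ from $z^+$ by lowering each $i\in T^0$ to $w_i-\lambda$. Then $T^0$ is still an MST, and
$$z^-(T^0)=w(T^0)-(n-1)\lambda\le w(T)-(n-1)\lambda\le K.$$
A convex combination of $z^-$ and $z^+$ therefore makes $T^0$ an MST of weight $K$. Hence $\lambda\ge\mu$.

Since $1/\rho\le c_e\le1$, every feasible solution costs at least $\mu/\rho$, while the output costs at most $\mu$. □

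## 3 A lower bound for the problem $\mathbf{PIOVMST}_\infty$

A *Label Cover* instance is a simple bipartite graph with sides $\mathcal U$ and $\mathcal V$, in which all vertices of $\mathcal V$ have the same degree $d$. Every edge $uv$ carries a map $\pi_{uv}:\Sigma\to\mathbb Z_R$. Labelings $\sigma:\mathcal U\to\Sigma$ and $\tau:\mathcal V\to\mathbb Z_R$ *satisfy* $uv$ if $\pi_{uv}(\sigma(u))=\tau(v)$. The *value* of the instance is the largest fraction of edges that can be satisfied. We use the following consequence of the PCP theorem and parallel repetition.

**Theorem 4** [3, 7, 15] *There is a constant $\gamma>0$ with the following property. For every integer $k\ge1$, a 3SAT formula of size $\ell$ can be transformed in time $\ell^{O(k)}$ into a Label Cover instance. Its value is $1$ if the formula is satisfiable, and at most $2^{-\gamma k}$ otherwise.*

### 3.1 The construction

Fix rationals $\rho>1$ and $\alpha$ with $1<\alpha<(2\rho+3)/5$. Note that $\alpha<\rho$. Put
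$$\eta=2\rho+3-5\alpha>0,\qquad \varepsilon=\frac{\eta}{8\rho^2}<\frac{\rho-1}{4\rho^2}\le\frac1{16}.$$
Given a Label Cover instance, we create four kinds of vertices:

- $o_g$ for $g\in\mathbb Z_R$;
- $p(g,u,a)$ for $g\in\mathbb Z_R$, $u\in\mathcal U$ and $a\in\Sigma$;
- $x(v,s)$ for $v\in\mathcal V$ and $s\in\mathbb Z_R$;
- $q(v,s,u,i)$ for every edge $uv$, every $s\in\mathbb Z_R$ and $1\le i\le L$.

Let $n_0$ be the number of vertices of the first three kinds. Let $Q=LdR|\mathcal V|$ be the number of $q$-vertices. We choose the least $L$ for which $n_0<\varepsilon Q$. Fix a label $a_0\in\Sigma$. The edges are as follows.

| Set | Edges | $w_e$ | $r_e$ |
|---|---|---|---|
| $F_1$ | a path through all vertices $o_g$ | $1$ | $1$ |
| $C_1$ | $o_g\,p(g,u,a_0)$ for all $g,u$ | $1-2\alpha$ | $1$ |
| $F_2$ | for each $(g,u)$, a path through the vertices $p(g,u,a)$, $a\in\Sigma$ | $3-2\alpha$ | $1$ |
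| $C_2$ | $x(v,s)\,q(v,s,u,i)$ for all $v,s,u,i$ | $3-4\alpha$ | $1$ |
| $D$ | $q(v,s,u,i)\,p(g,u,a)$ whenever $g=\pi_{uv}(a)+s$ | $-\rho$ | $\rho$ |

The graph is simple and connected. Finally, let
$$F=F_1\cup F_2,\qquad K=-2\rho Q .$$

We refer to the vertices $o_g$ and $p(g,\cdot,\cdot)$ as *copy* $g$. We refer to $x(v,s)$ together with the vertices $q(v,s,\cdot,\cdot)$ as the *star* $(v,s)$.

To reach the value $K$, a tree needs many edges of $D$. The set $F_1$ will confine each star to one copy. The set $F_2$ will force the stars in a copy to use essentially one labeling of $\mathcal U$.

Every weight is at least $-8\rho/5$, and $n_0<Q/4$. Hence
$$
\frac{8\rho}{5}(n-1)<2\rho Q,\tag{3.1}
$$
and $K<w(T)$ for every spanning tree $T$, as is assumed in [18].

### 3.2 The optimal value of the constructed instance

**Lemma 5** *If the Label Cover instance has value $1$, then $\lambda^*\le1$.*

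*Proof* Let $\sigma,\tau$ satisfy all edges. At each vertex $q(v,s,u,i)$, *select* the edge of $D$ that leads to $p(\tau(v)+s,u,\sigma(u))$. Define $z^-\in\mathrm{Box}(1)$ by
$$
z^-_e=\begin{cases}
0,& e\in F_1,\text{ or }e\in D\text{ is not selected},\\
2-2\alpha,& e\in C_1\cup F_2,\\
4-4\alpha,& e\in C_2,\\
-2\rho,& e\text{ is selected}.
\end{cases}
$$

We check admissibility by Lemma 1(b). The edges lighter than $2-2\alpha$ are those of $C_2$ and the selected edges. They meet the path of $F_2$ belonging to $(g,u)$ in at most one vertex, namely $p(g,u,\sigma(u))$. So $F_2$ remains a forest when they are contracted.

Next, assign the star $(v,s)$ to copy $\tau(v)+s$. Every edge lighter than $0$ joins two vertices that belong or are assigned to the same copy. So $F_1$ remains a path when these edges are contracted. Hence $z^-$ is admissible.

The $Q$ selected edges form a forest, and all weights are nonpositive. Therefore $\mathrm{mst}(z^-)\le-2\rho Q=K$.

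Now raise the selected edges to $0$. The resulting vector $z^+\in\mathrm{Box}(1)$ is admissible by Lemma 1(c). Its entries are at least $4-4\alpha>-8\rho/5$, so $\mathrm{mst}(z^+)\ge K$ by (3.1). Lemma 2 completes the proof. □

**Lemma 6** *If the Label Cover instance has value at most $\varepsilon^2$, then $\lambda^*\ge\alpha$.*

*Proof* Let $z$ be admissible with cost less than $\alpha$, and let $T\supseteq F$ be an MST under $z$. We show that $z(T)>K$.

**Step 1: each star meets one copy.** The weights under $z$ satisfy the following.

- Edges of $C_2$ are lighter than $3-3\alpha$, and edges of $F_2$ are heavier than $3-3\alpha$.
- Edges of $C_1\cup C_2$ are lighter than $1-\alpha$, and edges of $F_1$ are heavier than $1-\alpha$.

By Lemma 1(a), the ends of an edge of $C_2$ lie in one component of $T-F$. Likewise, the ends of an edge of $C_1$ lie in one component of $T-F_1$.

Thus every star lies in one component of $T-F$, and every copy lies in one component of $T-F_1$. Different copies lie in different components of $T-F_1$, because $F_1\subseteq T$ is a path through the vertices $o_g$. So the component of $T-F$ containing a given star meets at most one copy.

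**Step 2: each copy defines a labeling.** Root $T$ at any vertex. On the path of $F_2$ belonging to $(g,u)$, let $p(g,u,\sigma_g(u))$ be the vertex closest to the root. This defines a labeling $\sigma_g:\mathcal U\to\Sigma$ for each $g$.

Call the other $p$-vertices *exceptional*. The edge from an exceptional vertex to its parent lies in $F_2$. Such a vertex is therefore the top vertex of its component of $T-F$. Hence each component contains at most one exceptional vertex.

Let $\phi_g(v,b)$ be the fraction of the neighbours $u$ of $v$ with $\pi_{uv}(\sigma_g(u))=b$. Call a $q$-vertex *served* if it is an end of an edge of $T\cap D$.

Suppose that $q(v,s,u,i)$ is served, and let $g$ be the copy met by the component of its star. Then either $\pi_{uv}(\sigma_g(u))=g-s$, or the exceptional vertex of this component has second coordinate $u$. So the fraction of served $q$-vertices in the star $(v,s)$ is at most
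$$\max_g\phi_g(v,g-s)+\frac1d .$$

**Step 3: few vertices are served.** Any labeling of $\mathcal U$ can be completed so as to satisfy one edge at each $v$. Hence $1/d\le\varepsilon^2$.

For each $g$ we have $\sum_b\phi_g(v,b)=1$. We also have $\mathbb E_v\max_b\phi_g(v,b)\le\varepsilon^2$, by the assumption on the value. With $v$ and $s$ uniform, it follows that
$$
\Big(\mathbb E_{v,s}\max_g\phi_g(v,g-s)\Big)^2
\le\mathbb E_{v,s}\sum_g\phi_g(v,g-s)^2
=\frac1R\sum_g\mathbb E_v\sum_b\phi_g(v,b)^2\le\varepsilon^2 .
$$
So at most $(\varepsilon+\varepsilon^2)Q$ vertices are served. The set $T\cap D$ is a forest on the served vertices and the $p$-vertices. Therefore
$$|T\cap D|\le(\varepsilon+\varepsilon^2)Q+n_0<3\varepsilon Q .$$

**Step 4: the weight of $T$.** Every edge outside $D$ has weight at least $3-5\alpha=-(2\rho-\eta)$, which is negative. Every edge of $D$ has weight at least $-(\alpha+1)\rho\ge-2\rho^2$. Thus
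$$
z(T)\ge-(2\rho-\eta)(Q+n_0)-6\rho^2\varepsilon Q
\ge K+\eta Q-2\rho n_0-6\rho^2\varepsilon Q
>K+(\eta-8\rho^2\varepsilon)Q=K .
$$
So no vector of cost less than $\alpha$ is feasible. □

**Theorem 7** *For every fixed rational $\rho>1$, it is NP-hard to approximate the problem (1.1) with cost ratio $\rho$ within any factor below $(2\rho+3)/5$. This holds for simple graphs with two distinct costs and at most five distinct weights, all positive, in which $F$ is a union of vertex-disjoint paths and $K<\mathrm{mst}(w)$.*

*Proof* Choose $\alpha$ above the given factor and below $(2\rho+3)/5$. Apply Theorem 4 with a constant $k$ such that $2^{-\gamma k}\le\varepsilon^2$. The construction then takes polynomial time, and Lemmas 5 and 6 give the gap between $\lambda^*\le1$ and $\lambda^*\ge\alpha$. To make the weights positive, add a constant $M$ to each of them and add $(n-1)M$ to $K$. □

**Corollary 8**

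*(a) If $\rho$ is unrestricted, then (1.1) has no polynomial time constant-factor approximation unless P = NP. For every fixed $0<\kappa<1$, it has no polynomial time $2^{\log^{1-\kappa}n}$-approximation unless NP has quasi-polynomial time algorithms.*

*(b) If lower and upper bounds on $\bar w$ are added to (1.1), then deciding feasibility is strongly NP-complete. In particular, the bounded problem is NP-hard under the unit $l_\infty$ norm.*

*Proof* (a) The first claim follows from Theorem 7. For the second, take
$$k=\lceil\log\ell\rceil^{\lceil2/\kappa\rceil},\qquad \alpha=\lfloor2^{\gamma k/2}/40\rfloor,\qquad \rho=5\alpha .$$
Then $\varepsilon\ge1/(40\alpha)$, so $2^{-\gamma k}\le\varepsilon^2$. The network has size $\ell^{O(k)}$. Hence $\log^{1-\kappa}n=o(k)$, whereas $\log\alpha=\Theta(k)$.

(b) Take $\rho=4$ and $\alpha=2$, and impose the bounds $\bar w\in\mathrm{Box}(1)$. Lemmas 5 and 6 give strong NP-hardness. The tree $T$ serves as a certificate, because for fixed $T$ the constraints form a linear program of polynomial size by Lemma 1(a). □

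## 4 An algorithm that matches the lower bound

The construction in Sect. 3 has two levels, $(F_1,C_1)$ and $(F_2,C_2)$. Each needs a weight gap of $2\alpha$. We now show that a range of weights too short for two such levels can be handled algorithmically. Section 4.1 treats a single level, and Sect. 4.2 combines the levels.

### 4.1 An algorithm for a single level

A *linking instance* consists of

- $N$ *points*, partitioned into *groups*;
- a forest $H$ whose vertices are the groups;
- a set $D$ of edges, each joining two distinct points.

A set $A\subseteq D$ is *safe* if it is a forest on the points, and $H$ remains a forest when groups joined by edges of $A$ are identified.

We call the components of $H$ *blocks*. Suppose the groups are partitioned into *cells*. The *incidence graph* has a node for every block and every cell. Each group gives one edge, which joins its block to its cell.

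The incidence graph has the same number of components as the graph obtained from $H$ by identifying the groups in each cell. The two graphs also have the same difference between their numbers of edges and vertices. So one is a forest if and only if the other is.

A *splitting* declares each block to be a *leader* or a *follower*. Label the blocks by distinct nonzero vectors of $\mathbb F_2^k$, where $2^k\le2N$. Each $\xi\in\mathbb F_2^k$ defines a splitting, whose leaders are the blocks orthogonal to $\xi$. For any two distinct blocks, exactly a quarter of these splittings make the first a leader and the second a follower. Within each block, order the groups by nonincreasing number of points.

> **Algorithm 2.** For each of the above splittings and each $j\in\{1,\dots,N\}$, perform Steps 1–3. Output the largest forest found.
>
> 1. Put the $j$th groups of all leaders (where they exist) into one cell. Make every other group of a leader a cell by itself.
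> 2. For a group $g$ of a follower and a cell $\Gamma$ as formed in Step 1, say that the pair $(g,\Gamma)$ *covers* the ends of the edges of $D$ between $g$ and $\Gamma$. If there is a leader, go through the followers in turn. For each, choose one pair $(g,\Gamma)$ that covers the most points not yet covered, and add $g$ to $\Gamma$. Make every remaining group a cell by itself.
> 3. Take a maximal forest among the edges of $D$ with both ends in one cell.

**Lemma 9** *Let $a$ be the largest size of a safe set. Algorithm 2 runs in polynomial time and outputs a safe set $A$ with $|A|\ge a^2/(729N)$.*

*Proof* The running time is clear. After Step 1 the incidence graph of the leaders is a forest. Each follower is then attached to it by at most one edge, and its other groups give pendant edges. So the final incidence graph is a forest, and the output is safe.

Step 2 covers at least half as many points as any other choice of at most one pair per follower [9]. Indeed, the points of an alternative pair that are still uncovered at the end are no more numerous than the points newly covered when its follower was treated. The forest in Step 3 has at least half as many edges as there are covered points. Also, a forest has at least as many end points as edges. We obtain the following.

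$(*)$ *If, in some run, a choice of at most one pair per follower covers the ends of a forest with $s$ edges, then $|A|\ge s/4$.*

Let $S$ be a safe set of size $a$. Take as cells the components into which $S$ joins the groups, and call them *classes*. Their incidence graph is a forest. Root each of its trees at a class.

Every block has one group that joins it to its parent, which we call its *top* group. Every class contains at most one group that is not a top group. Moreover, two distinct groups of a class lie in distinct blocks. So each edge of $S$ falls into one of three cases. Let $a_0,a_1,a_2$ be the numbers of edges in these cases.

**Case 0** Both ends lie in one group. Such edges are available in Step 3 of every run, so $a_0\le|A|$.

**Case 1** One end lies in a top group and the other in a non-top group. Some splitting makes the block of the top group a follower, and the other block a leader, for at least $a_1/4$ of these edges. All these edges at a given top group lead to the unique non-top group of its class. So one pair per follower covers them, and $(*)$ gives $a_1\le16|A|$.

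**Case 2** The ends lie in two distinct top groups. Assume $a_2>0$, and put $t=\lceil2N/a_2\rceil\le3N/a_2$. Orient $S$ so that each point is the tail of at most one edge.

A top group that is not among the first $t$ groups of its block contains at most a $1/t$ fraction of the points of the block. So at most $N/t\le a_2/2$ edges have their tail in such a group. Hence there is a $j\le t$ such that at least $a_2/(2t)\ge a_2^2/(6N)$ edges of this case have their tail in the $j$th group of a block.

For at least a quarter of these edges, some splitting makes the block of the tail a leader and the block of the head a follower. Pair the top group of each follower with the common cell of Step 1. These pairs cover all such edges, so $(*)$ gives $|A|\ge a_2^2/(96N)$.

Since $|A|\le N$, the three cases give
$$a\le17|A|+\sqrt{96N|A|}\le27\sqrt{N|A|}.\qquad\square$$

### 4.2 An algorithm for the problem $\mathbf{PIOVMST}_\infty$

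Until Theorem 12, assume $\rho\ge120000$, and put
$$\beta=\frac{2\rho}5+5000,\qquad h=2\rho-4\beta=\beta-25000 .$$
Call an edge $e\notin F$ *flexible* if $2r_e>h$. Since $\beta\ge53000$, every flexible edge satisfies
$$r_e-5\ge\beta/4.\tag{4.1}$$

Given a guess $\lambda>0$ with $\lambda\ge\lambda^*$, we construct a feasible solution of cost at most $(\beta+1)\lambda$. After dividing $w$ and $K$ by $\lambda$, we may assume that $\lambda=1$. Define
$$y_e=w_e-r_e\quad(e\in F),\qquad y_e=w_e+r_e\quad(e\notin F).$$
If $\lambda^*\le1$, then $y$ is admissible by Lemma 1(c). Let $B\supseteq F$ be an MST under $y$. For $X\subseteq E$, write $X_{<t}=\{e\in X:y_e<t\}$.

For a real $\theta$, the *window* at $\theta$ is the set of edges with $\theta-2\beta\le y_e<\theta+2\beta$. Let
$$G_\theta=G/(E_{<\theta-2\beta}\cup F_{<\theta}).$$
The window defines the following linking instance.

- The points are the vertices of $G_\theta$ that meet a non-loop edge of the window.
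- Two points are in the same group if they lie in the same component of $(V,E_{<\theta})$.
- The forest is $H_\theta=\{e\in F:\theta\le y_e<\theta+2\beta\}$. It is a forest on the groups by Lemma 1(b).
- The set $D$ consists of the flexible edges of the window that are not loops in $G_\theta$.

Thus $A\subseteq D$ is safe if and only if $A$ is a forest in $G_\theta$ and $H_\theta$ is a forest in $G/(E_{<\theta}\cup A)$. In that case $A\cup H_\theta$ is a forest in $G_\theta$.

A maximal forest of window edges in $G_\theta$ meets every point. So there are at most $2n_\theta$ points, where
$$n_\theta=\mathrm{rk}(E_{<\theta+2\beta})-\mathrm{rk}(E_{<\theta-2\beta}).$$
Let $a(\theta)$ be the largest size of a safe set. It is a step function with bounded support. Put $I=\int a(\theta)\,d\theta$.

The next lemma shows that if $K$ lies far below $y(B)$, then the windows contain large safe sets.

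**Lemma 10** *If $\lambda^*\le1$, then $y(B)-K\le h(n-1)+I$.*

*Proof* Let $z\in\mathrm{Box}(1)$ be feasible, and let $T\supseteq F$ be an MST under $z$. Let $S$ be the set of flexible edges of $T$. We first show that
$$
a(\theta)\ge\mathrm{rk}(S_{<\theta+2\beta}\mid F\cup E_{<\theta-2\beta}).\tag{4.2}
$$
Choose $S'\subseteq S_{<\theta+2\beta}$ of this size that is a forest in $G/(F\cup E_{<\theta-2\beta})$. Then $S'$ lies in the window and is a forest in $G_\theta$.

Let $j\in E_{<\theta}\setminus T$ and $i\in P_j\cap F$. Then $y_i\le z_i\le z_j\le y_j<\theta$, so $i\notin H_\theta$. Hence $T\setminus H_\theta$ spans $E_{<\theta}\cup S'$, and so $H_\theta$ is a forest in $G/(E_{<\theta}\cup S')$. Thus $S'$ is safe, which proves (4.2).

For a real $t$, let
$$T_t=\{e\in T\setminus F:y_e-2r_e<t\},\qquad B_t=\{e\in B\setminus F:y_e-h<t\}.$$
Since $B\setminus F$ is an MST of $G/F$, we have $|B_t|=\mathrm{rk}(E_{<t+h}\mid F)$. The set $T_t$ is a forest in $G/F$, and it is contained in $E_{<t+h}\cup S_{<t+2\rho}$. Using $2\rho=h+4\beta$ and (4.2), we get
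$$|T_t|-|B_t|\le\mathrm{rk}(S_{<t+2\rho}\mid F\cup E_{<t+h})\le a(t+h+2\beta).$$
The sets $T\setminus F$ and $B\setminus F$ have the same size. Integration over $t$ therefore gives
$$\sum_{e\in B\setminus F}(y_e-h)-\sum_{e\in T\setminus F}(y_e-2r_e)\le I .$$
Finally, $K=z(T)\ge y(F)+\sum_{e\in T\setminus F}(y_e-2r_e)$. The lemma follows, since $h>0$. □

For a shift $\theta_0$, let $\Theta=\theta_0+4\beta\mathbb Z$. The windows at the points of $\Theta$ partition $E$, and $\sum_{\theta\in\Theta}n_\theta=n-1$. We next show that safe sets from these windows can be used together.

**Lemma 11** *Suppose $y$ is admissible. For each $\theta\in\Theta$ let $A_\theta$ be a safe set, and let $A=\bigcup_\theta A_\theta$. Then one can compute in polynomial time an admissible $z^-\in\mathrm{Box}(\beta+1)$ with*
$$\mathrm{mst}(z^-)\le y(B)-\beta(n-1)-\beta^2|A|/4 .$$

*Proof* Let $\hat y$ equal $y-\beta$ on $F$ and $y+\beta$ outside $F$. Define
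$$\hat z_e=\theta-\beta\quad(e\in A_\theta),\qquad \hat z_e=\hat y_e\quad(e\notin A).$$
On $A$ we have $0\le\hat y_e-\hat z_e\le4\beta$ and $r_e\ge3$. Hence $\hat z\in\mathrm{Box}(\beta+1)$.

We claim that $F\cup A$ lies in an MST under $\hat z$. We check Lemma 1(b) at the weight $t=s-\beta$. Let $\theta\in\Theta$ satisfy $\theta\le s<\theta+4\beta$.

The edges of $F\cup A$ of weight $t$ are the edges of $F$ with $y_e=s$, together with $A_\theta$ if $s=\theta$. The lighter edges lie in $F_{<s}\cup E_{<s-2\beta}$, or in a set $A_{\theta'}$ with $\theta'<s$. Note that $A_{\theta'}\subseteq E_{<\theta-2\beta}$ for $\theta'<\theta$.

**Case 1** $s=\theta$. The lighter edges lie in $E_{<\theta-2\beta}\cup F_{<\theta}$. The condition holds because $A_\theta\cup H_\theta$ is a forest in $G_\theta$.

**Case 2** $\theta<s<\theta+2\beta$. The lighter edges lie in $E_{<\theta}\cup A_\theta\cup(H_\theta)_{<s}$. The condition holds because $H_\theta$ is a forest in $G/(E_{<\theta}\cup A_\theta)$.

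**Case 3** $s\ge\theta+2\beta$. The lighter edges lie in $E_{<s}$. The condition holds because $y$ is admissible.

This proves the claim. Let $T'\supseteq F\cup A$ be an MST under $\hat z$. Then
$$\hat y(T')\le\hat z(T')+4\beta|A|\le\hat z(B)+4\beta|A|\le\hat y(B)+4\beta|A| .$$
The vector $\hat y-y$ has the same sum on all spanning trees containing $F$. So $y(T')\le y(B)+4\beta|A|$.

Obtain $z^-$ from $\hat z$ by lowering each $e\in T'$ to $w_e-(\beta+1)r_e$. This value is at most $y_e-\beta r_e$. The tree $T'$ remains an MST, and
$$z^-(T')\le y(T')-\beta r(T')\le y(B)-\beta(n-1)-\beta\sum_{e\in A}(r_e-5).$$
Now apply (4.1). □

We can now state the test for a guess $\lambda$.

> **Algorithm 3.**
>
> 1. Divide $w$ and $K$ by $\lambda$, and compute $y$. If $y$ is not admissible, report failure. Otherwise compute $B$.
> 2. For each $\theta_0\in\{y_e,\ y_e+2\beta:e\in E\}$, run Algorithm 2 on the nonempty windows at $\theta_0+4\beta\mathbb Z$. Keep the shift for which the union $A$ of the outputs is largest. Compute $z^-$ by Lemma 11.
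> 3. Put $z^+_e=y_e$ for $e\notin F$. For $i\in F$, put $z^+_i=\min(\{w_i+r_i\}\cup\{y_j:j\in\Omega_i\})$, where $\Omega_i$ refers to $B$.
> 4. If $\mathrm{mst}(z^-)\le K\le\mathrm{mst}(z^+)$, output $\lambda$ times the vector given by Lemma 2. Otherwise report failure.

**Theorem 12** *The problem (1.1) has a deterministic approximation algorithm, polynomial in the input size, with ratio at most $\min\{\rho,\ 2\rho/5+72000\}$. For $\rho\ge120000$, the ratio is at most $2\rho/5+5002$.*

*Proof* If $\rho<120000$, then $\rho\le2\rho/5+72000$, and we use Algorithm 1. So let $\rho\ge120000$.

Algorithm 3 runs in polynomial time, since each of the $2m$ shifts has at most $m$ nonempty windows. By Lemma 1(a), $z^+\in\mathrm{Box}(1)$ and $B$ is an MST under $z^+$. So any output is feasible and costs at most $(\beta+1)\lambda$. We show that there is an output whenever $\lambda\ge\lambda^*$, again scaling $\lambda$ to $1$.

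*The inequality $K\le\mathrm{mst}(z^+)$.* Take a feasible $z\in\mathrm{Box}(1)$, and raise the edges outside $F$ to $y$. Call the result $z'$. By Lemma 1(c), $B$ is an MST under $z'$, so $z'\le z^+$ by Lemma 1(a). Hence $K\le\mathrm{mst}(z')\le\mathrm{mst}(z^+)$.

*The inequality $\mathrm{mst}(z^-)\le K$.* The function $\theta_0\mapsto\sum_{\theta\in\Theta}a(\theta)$ has period $4\beta$ and mean $I/(4\beta)$. It is a left-continuous step function, and each of its jumps is congruent modulo $4\beta$ to a shift tried in Step 2. So some tried shift has $\sum_{\theta\in\Theta}a(\theta)\ge I/(4\beta)$. For this shift, Lemma 9 and the Cauchy–Schwarz inequality give
$$
|A|\ge\sum_{\theta\in\Theta:\ n_\theta>0}\frac{a(\theta)^2}{1458\,n_\theta}\ge\frac{I^2}{1458\cdot16\,\beta^2(n-1)} .
$$
Thus $\beta^2|A|/4\ge I^2/(10^5(n-1))$. By Lemma 11, the inequality of arithmetic and geometric means, and Lemma 10,
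$$
\mathrm{mst}(z^-)\le y(B)-h(n-1)-\Big(25000(n-1)+\frac{I^2}{10^5(n-1)}\Big)\le y(B)-h(n-1)-I\le K .
$$

*The search for $\lambda$.* Run Algorithm 1, and stop if $\mu=0$. Otherwise store its output and bisect the interval $[\mu/\rho,\mu]$ with Algorithm 3. A failure moves the lower end. A success moves the upper end and replaces the stored solution.

The lower end never exceeds $\lambda^*$, and the stored solution costs at most $\beta+1$ times the upper end. After $\lceil2\log_2\rho\rceil$ steps the interval has length at most $\mu/\rho^2\le\lambda^*/\rho$. The stored solution then costs at most
$$(\beta+1)(1+1/\rho)\lambda^*\le(\beta+2)\lambda^*.\qquad\square$$

## 5 A computational example of the problem $\mathbf{PIOVMST}_\infty$

The following example shows why unequal costs make the choice of the tree matter.

**Example 1** Let $G$ be a cycle with edges $e_1,\dots,e_5$ in this order. Let
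$$F=\{e_1\},\qquad w=(1,-4,-3,-3,-4),\qquad c=(1,\tfrac14,1,1,\tfrac14).$$
Up to symmetry, two spanning trees contain $F$. They are $T^a=E\setminus\{e_2\}$ and $T^b=E\setminus\{e_3\}$.

The tree $T^a$ can be made an MST at cost $\lambda$ if and only if $\lambda\ge1$, and its least weight is then $-9-7\lambda$. For $T^b$ the condition is $\lambda\ge2$, and the least weight is $-10-10\lambda$. Each tree can also reach the weight $-4$ at its smallest cost. So for $K\le-4$,
$$\lambda^*=\min\Big\{\max\Big\{1,\frac{-9-K}7\Big\},\ \max\Big\{2,\frac{-10-K}{10}\Big\}\Big\}.$$

1. If $K=-16$, then $\lambda^*=1$. It is attained by $T^a$ with $\bar w=(0,0,-4,-4,-8)$. Algorithm 1 chooses the lighter tree $T^b$ and pays $2$.
2. If $K=-23$, then $\lambda^*=2$, and both trees are optimal.
3. If $K=-30$, then $\lambda^*=2$. It is attained by $T^b$ with $\bar w=(-1,-12,-1,-5,-12)$, while $T^a$ costs $3$.

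The best tree therefore depends on $K$, and $\lambda^*$ is not a convex function of $K$. Under the unit norm, by contrast, one tree serves for every $K$, and (2.1) is convex.

## 6 Conclusions and further research

We studied the inverse optimal value problem on minimum spanning tree when only a forest is prescribed. The method of [18] remains exact under the unit $l_\infty$ norm, but the problem is NP-hard for every fixed rational cost ratio $\rho>1$. Unless P = NP, the best polynomial time approximation ratio lies between $(2\rho+3)/5$ and $\min\{\rho,\ 2\rho/5+72000\}$.

We did not try to optimize the additive constant, and the exact threshold for small $\rho$ remains open. The forest in our reduction has many components, so the approximability for a connected forest is also open. It would be natural to ask the same questions under the $l_1$ norm, and under the bottleneck Hamming distance studied for a full tree in [16]. For the min–max spanning tree, a partial inverse problem under that distance is treated in [6].
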